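\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Minimal frame potentials, jittered sampling and determinantal point processes of constant intensity on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least expected frame potential of $n$-point determinantal point processes on $\bS^d$ with a Hermitian projection kernel and constant intensity. No symmetry or smoothness is assumed. We measure the excess over the value $n^2/(d+1)$ of a tight frame. For every $d\ge2$ and all large $n$, some real kernel has an excess smaller, by a factor independent of $n$, than that of every jittered sampling. On $\bS^2$, the least excess among quaternion kernels tends to $2$. For real or complex kernels its lower and upper limits lie strictly between $2$ and the honeycomb value $10\pi/(9\sqrt3)=2.015\ldots$. These kernels cannot approach $2$ because the projective plane is not orientable.
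\end{abstract}

\section{Introduction}

Let $\bS^d\subset\R^{d+1}$ be the unit sphere and $\sigma$ its normalized surface measure. Benedetto and Fickus~\cite{BF} associated with $x_1,\dots,x_n\in\bS^d$ the \emph{frame potential} $\mathrm{FP}=\sum_{i,j}\ip{x_i}{x_j}^2$. It satisfies
\begin{equation}\label{eq:FP}
\mathrm{FP}-\frac{n^2}{d+1}=\Big\|\sum_{i=1}^n x_ix_i^T-\frac{n}{d+1}I\Big\|_{\mathcal F}^2,
\end{equation}
where $\|\cdot\|_{\mathcal F}$ is the Frobenius norm. This quantity vanishes exactly for finite unit norm tight frames. For a random configuration we call its expectation the \emph{excess} and denote it by $\cE$.

Independent uniform points have excess $dn/(d+1)$. Hirao~\cite{H} showed that three determinantal point processes (DPPs) do better. The excess is $4n^2/((n+1)(n+2))$ for the spherical ensemble on $\bS^2$, $O(n^{1-1/d})$ for the harmonic ensemble, and $O(n^{1-2/d})$ for jittered sampling. The best of these orders is thus reached by drawing one independent point from each cell of a partition. This raises two questions. Can a DPP beat the best partition? How good is the best DPP on $\bS^2$?

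We call an $n$-point DPP \emph{uniform} if it has a Hermitian projection kernel and constant intensity; see Definition~\ref{def:dpp}. For $\F=\R$, $\C$ or the quaternions $\bH$, let $E_n^{\F}$ be the infimum of the excess over uniform DPPs on $\bS^d$ with an $\F$-valued kernel. Let $J_n$ be the infimum over jittered samplings, where \emph{all} measurable partitions into $n$ cells of equal area are allowed. Then
$E_n^{\bH}\le E_n^{\C}\le E_n^{\R}\le J_n$.

\begin{thm}\label{thm:1}
For every $d\ge2$ there is $\eps_d>0$ such that, for all sufficiently large $n$,
\[
E_n^{\R}\le(1-\eps_d)\,J_n .
\]
\end{thm}

The proof needs no knowledge of the optimal partitions. On $\bS^2$ we find the optimal constant for quaternion kernels, and we locate the optimum for real and complex kernels to within $0.8\%$.

\begin{thm}\label{thm:2}
Let $d=2$.
\begin{itemize}
\item[(i)] We have $\lim_{n\to\infty}E_n^{\bH}=2$. The limit is reached by a rotation invariant process with
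\[
\mathbb E(\mathrm{FP})=\frac{n^2}{3}+\frac{4n^2}{(n+1)(2n+1)} .
\]
\item[(ii)] Real and complex kernels stay away from this value:
\[
2<\liminf_{n\to\infty}E_n^{\C}\le\limsup_{n\to\infty}E_n^{\R}<\frac{10\pi}{9\sqrt3}=2.0153\ldots
\]
\end{itemize}
\end{thm}

The first inequality in (ii) is topological. The frame potential depends only on the lines $\R x_i$, which are points of the projective plane. A complex kernel with excess close to $2$ must, near most points, behave like a tiling by congruent discs, a holomorphic kernel, or an antiholomorphic kernel. Discs do not tile. An index argument excludes the other two cases on a surface without orientation.

\begin{rem}\rm
\begin{enumerate}
\item[(i)] Optimal DPPs on the sphere have been studied among isotropic kernels, by Beltr\'an, Marzo and Ortega-Cerd\`a~\cite{BMO} for the Riesz $2$-energy and by M{\o}ller et al.~\cite{MNPR} for repulsiveness. Tran et al.~\cite{TGBG} constructed wavelet DPPs that generalize jittered sampling and have the same order of variance. For periodic fermion systems, Onishi and Fu~\cite{OF} bounded the analogue of the excess from below by a Chern number. Our lower bounds assume no periodicity and no Chern number.

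\item[(ii)] Several ideas are borrowed. The logarithm behind Theorem~\ref{thm:1} is that of Cooper's instability of a Fermi surface~\cite{C}. Lemma~\ref{lem:trace} combines the regularized Brown measure (see~\cite{HS}) with the two-basis argument of Nussbaum and Szko{\l}a~\cite{NS}. The index argument is a finite form of the one used for the quantum Hall effect~\cite{ASS,BES}. The upper value in (ii) comes from the hexagons of Fejes T\'oth's moment theorem~\cite{FT}.

\item[(iii)] Some condition on the intensity is needed, since otherwise one can sample from tiny sets around a fixed tight frame. The gaps in both theorems come from compactness and are not explicit. We do not prove that $E_n^{\R}$ or $E_n^{\C}$ converges on $\bS^2$, or that the process in Theorem~\ref{thm:2}~(i) is optimal for a fixed $n$.
\end{enumerate}
\end{rem}

\section{Uniform DPPs on the Sphere}

Our reference measure is $\mu=n\sigma$.

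\begin{defn}\label{def:dpp}
Let $x\mapsto\psi_x$ be a measurable map from $\bS^d$ to the unit vectors of $\F^n$ such that $\int\psi_x\psi_x^*\,d\mu(x)=I$. Put $K(x,y)=\psi_x^*\psi_y$. The uniform DPP with kernel $K$ is the $n$-point process whose correlation functions with respect to $\mu$ are $\det(K(x_i,x_j))_{i,j\le k}$.
\end{defn}

For $\F=\R,\C$, these are all the projection DPPs of rank $n$ with constant intensity~\cite{HKPV}. For $\F=\bH$ the determinant is the Moore--Dyson determinant, and the process is Pfaffian~\cite{D,K}. In all cases the two-point function is $1-\kappa$, where $\kappa=|K|^2$ satisfies
\[
0\le\kappa\le1,\qquad \int\kappa(x,y)\,d\mu(y)=1 .
\]
Since $\mathbb E(\mathrm{FP})=n+\iint(1-\kappa)\ip xy^2\,d\mu\,d\mu$, we obtain
\begin{equation}\label{eq:excess}
\cE=\iint\kappa(x,y)\,(1-\ip xy^2)\,d\mu\,d\mu
=\frac12\iint\kappa(x,y)\,\|xx^T-yy^T\|_{\mathcal F}^2\,d\mu\,d\mu .
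\end{equation}

We use three families of examples. The first is jittered sampling. For a partition $D_1,\dots,D_n$ with $\mu(D_i)=1$, it is given by $\psi_x=e_i$ on $D_i$, where $(e_i)$ is the standard basis. By~\cite[Theorem~1.1~(iii)]{H}, $J_n=O(n^{1-2/d})$.

The second is obtained by \emph{coupling two cells}. Let $D=D_i\cup D_j$, and let $u=(\cos\theta,\sin\theta)$ be a measurable map from $D$ to the unit circle with $\int_Du\,d\mu=0$. On $D$, replace $\psi_x$ by
\[
\cos\tfrac{\theta(x)}2\,e_i+\sin\tfrac{\theta(x)}2\,e_j .
\]
The integral of $\psi_x\psi_x^*$ over $D$ is unchanged, so this is again a real uniform DPP. On $D\times D$ we now have
\begin{equation}\label{eq:couple}
\kappa(x,y)=\tfrac12\big(1+\ip{u(x)}{u(y)}\big).
\end{equation}
Any number of disjoint pairs of cells can be coupled at once.

The third is an antipodal version of the spherical ensemble~\cite{AZ} on $\bS^2$; a related Pfaffian ensemble with a reflection symmetry was studied by Mays~\cite{M}. Using the Hopf map, choose unit vectors $s_x\in\C^2$ with $|\ip{s_x}{s_y}|^2=(1+\ip xy)/2$. The antilinear map $j(a,b)=(-\bar b,\bar a)$ commutes with $SU(2)$ and sends $s_x$ to a multiple of $s_{-x}$. Its action on $\mathrm{Sym}^{2n-1}\C^2$ has square $-1$, so it identifies that space with $\bH^n$. Put $\psi_x=s_x^{\otimes(2n-1)}$. Schur's lemma gives $\int\psi_x\psi_x^*\,d\mu=I$. The resulting quaternion DPP is rotation invariant, and
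\[
\kappa(x,y)=\Big(\frac{1+\ip xy}2\Big)^{2n-1}+\Big(\frac{1-\ip xy}2\Big)^{2n-1}.
\]
Since $(1+\ip xy)/2$ is uniformly distributed on $[0,1]$, formula \eqref{eq:excess} gives
\begin{equation}\label{eq:quat}
\cE=2n^2\int_0^1t^{2n-1}\,4t(1-t)\,dt=\frac{4n^2}{(n+1)(2n+1)} .
\end{equation}

\section{Proofs of Theorems~\ref{thm:1} and \ref{thm:2}}

Below, $C$ denotes constants independent of $n$. We often omit the index $n$, and we pass to subsequences without changing notation. The \emph{maximal inequality} is the weak $(1,1)$ Hardy--Littlewood inequality on real projective space.

\subsection{Proof of Theorem~\ref{thm:1}}

For a measure $\nu$ of mass $2$ on a Euclidean space, with finite first moment, put
\[
\Gamma(\nu)=\max\Big\{\Big|\int u_1(y)\,y\,d\nu\Big|^2+\Big|\int u_2(y)\,y\,d\nu\Big|^2:\ u_1^2+u_2^2\le1,\ \int u_1\,d\nu=\int u_2\,d\nu=0\Big\}.
\]
The maximum exists by weak-$*$ compactness, and $\Gamma$ is translation invariant. An admissible $u$ can be transferred along any transport plan by conditional expectation. Hence $\sqrt\Gamma$ is $1$-Lipschitz for the Wasserstein distance $W_1$. If $\nu_i,\nu_j$ are probability measures with means $c_i,c_j$, the choice
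\begin{equation}\label{eq:u0}
u_1=\frac{d(\nu_i-\nu_j)}{d(\nu_i+\nu_j)},\qquad u_2=0
\end{equation}
shows that $\Gamma(\nu_i+\nu_j)\ge|c_i-c_j|^2$.

\begin{lem}\label{lem:flat}
Let $d\ge2$, and let $\lambda$ be a positive multiple of Lebesgue measure on $\R^d$. Suppose that $\lambda=\sum_{i\ge1}\nu_i$, where the $\nu_i$ are probability measures with means $c_i$. Then $\Gamma(\nu_i+\nu_j)>|c_i-c_j|^2$ for some $i\ne j$.
\end{lem}

\begin{proof}
Suppose that equality holds for all pairs, and write $\nu=\nu_i+\nu_j$. Let $t_l$ be a $\nu$-median of the coordinate $y_l$. The choice $u=(\operatorname{sgn}(y_l-t_l),0)$ gives $|c_i-c_j|\ge\int|y_l-t_l|\,d\nu$. Sum over $l$ and use $\nu\le\lambda$. It follows that the distances $|c_i-c_j|$ have a positive lower bound.

By the assumed equality, \eqref{eq:u0} maximizes $\int u_1\ip{c_i-c_j}{y}\,d\nu$ among admissible $u$. It is therefore the sign of $\ip{c_i-c_j}{y}$ minus a median. So the closed convex hulls $C_i$ of the supports of the $\nu_i$ satisfy
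\begin{equation}\label{eq:mono}
\ip{c_i-c_j}{y-y'}\ge0\qquad(y\in C_i,\ y'\in C_j).
\end{equation}
They have disjoint interiors, $\nu_i=\lambda|_{C_i}$, and their union has full measure.

The family $(C_i)$ is locally finite. Indeed, given $r$, choose finitely many points $p_k\in C_{j(k)}$ whose convex hull contains the ball $\{|y|\le r+1\}$. If $y\in C_i$ and $|y|\le r$, then \eqref{eq:mono} bounds $\ip{c_i}{p_k-y}$ from above for every $k$, independently of $i$. So $c_i$ lies in a bounded set, which allows only finitely many $i$.

Thus the $C_i$ are convex bodies tiling $\R^d$. Triple intersections have dimension at most $d-2$, so some point belongs to exactly two of them, say $C_i$ and $C_j$. Take this point as the origin and the direction of $a=c_i-c_j$ as the first axis. Then \eqref{eq:u0} reads $u_1=\operatorname{sgn}y_1$, and $C_i\cup C_j$ contains a cube $Q=[-r,r]^d$. For $0<b<r$, take instead
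\[
u_2=\frac{b\operatorname{sgn}y_2}{|y_1|}\,\mathbf 1_{Q\cap\{|y_1|>b\}},\qquad u_1=(1-u_2^2)\operatorname{sgn}y_1 .
\]
This is admissible by the symmetries of $Q$. With positive constants $k_1,k_2$ independent of $b$,
\[
\int u_1y_1\,d\nu=|a|-k_1b^2\log\frac rb,\qquad \int u_2y_2\,d\nu=k_2\,b\log\frac rb .
\]
Therefore
\[
\Gamma(\nu)\ge|a|^2-2|a|k_1b^2\log\frac rb+k_2^2\,b^2\log^2\frac rb .
\]
This exceeds $|a|^2$ for small $b$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:1}.}
Suppose that the theorem fails. Along a subsequence there are then numbers $\eps_n\downarrow0$ and partitions $(D_i)$ whose excess satisfies
\begin{equation}\label{eq:near}
\cE\le Cn^{1-2/d},\qquad n^{2/d}(\cE-E_n^{\R})\le\eps_n^2\,n .
\end{equation}
Put $F(x)=n^{1/d}(xx^T-pp^T)$, with $p\in\bS^d$ to be chosen. Let $\nu_i$ be the image of $\mu|_{D_i}$ under $F$, and $c_i$ its mean. By \eqref{eq:excess} and \eqref{eq:couple}, a coupled pair contributes
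\[
\int_D|F|^2d\mu-\frac12\Big|\int_DF\,d\mu\Big|^2-\frac12\sum_{l=1}^2\Big|\int_Du_lF\,d\mu\Big|^2
\]
to $n^{2/d}\cE$. A map $u$ into the unit disc is the average of two maps into the unit circle. By Lyapunov's convexity theorem, a single map into the circle has the same integrals against $1$ and $F$. Coupling $D_i$ and $D_j$ can therefore lower $n^{2/d}\cE$ by
\[
\gamma_{ij}=\tfrac12\big(\Gamma(\nu_i+\nu_j)-|c_i-c_j|^2\big),
\]
which does not depend on $p$.

Take a maximal family of disjoint pairs with $\gamma_{ij}\ge\eps_n$, and let $U$ be the union of their cells. By \eqref{eq:near}, $\mu(U)\le2\eps_nn$. For $x\in D_i$ put $e(x)=\int_{D_i}|F(x)-F(y)|^2d\mu(y)$, so that $\int e\,d\mu\le Cn$. By the maximal inequality we can choose $p$ such that
\begin{equation}\label{eq:p}
\int_{\{|F|\le r\}}e\,d\mu\le Cr^d,\qquad \mu(U\cap\{|F|\le r\})\le C\eps_nr^d\qquad\text{for all }r>0 .
\end{equation}
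After a rotation, $p$ does not depend on $n$. The image of $\mu$ under $F$ then converges vaguely to a positive multiple $\lambda$ of Lebesgue measure on a $d$-dimensional subspace.

Number the cells in increasing order of $q_i=\int|y|^2d\nu_i$. By Chebyshev's inequality, at most $C\Lambda^d$ cells have $q_i\le\Lambda^2$. On $D_i\cap\{|F|\le r\}$ we have $\sqrt e\ge\sqrt{q_i}-r$. So, for $\Lambda>r$, the remaining cells have total mass at most $Cr^d/(\Lambda-r)^2$ in $\{|F|\le r\}$.

It follows that each $q_i$ is bounded in $n$. Along a subsequence every $\nu_i$ converges in $W_1$, and the limits add up to $\lambda$. By \eqref{eq:p}, each fixed cell lies outside $U$ for large $n$. Maximality of the family gives $\gamma_{ij}\to0$ for all fixed $i\ne j$. Since $\Gamma$ is continuous, the limits contradict Lemma~\ref{lem:flat}.\qed

\subsection{Proof of Theorem~\ref{thm:2}~(i)}

Let $m$ be Lebesgue measure on $\C$ divided by $\pi$. Inner products are linear in the second variable, and $H_\pm\ge0$ are the positive and negative parts of a Hermitian matrix $H$. For a complex $N\times N$ matrix $T$ and $\zeta\in\C$, put
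\[
Z=\zeta-T,\qquad A=I-ZZ^*,\qquad B=I-Z^*Z,\qquad L(\zeta)=\tfrac12(ZZ^*+Z^*Z).
\]

\begin{lem}\label{lem:trace}
There is a function $\Omega\ge0$ on $\C$ with $\int\Omega\,dm=N$ and the following property. Given $\zeta$ and a matrix $0\le\Pi\le I$, put
\[
S=\Omega(\zeta)-\tr\Pi(A+B),\qquad \Delta=|A|\Pi+\Pi|B|-A_+-B_+ .
\]
Then, for every vector $\xi$,
\begin{equation}\label{eq:slack}
S\ge\tr(|A|+|B|)(\Pi-\Pi^2)\ge0,\qquad
|\ip\xi{\Delta\xi}|^2\le S\,\|\xi\|^2\ip\xi{(|A|+|B|)\xi}.
\end{equation}
Moreover, for every $t>0$,
\begin{equation}\label{eq:riesz}
\int\tr\,(t-L(\zeta))_+\,dm(\zeta)\le\tfrac12Nt^2 .
\end{equation}
\end{lem}

\begin{proof}
For $s>0$, differentiation and the identity $Z(s+Z^*Z)^{-1}Z^*=I-s(s+ZZ^*)^{-1}$ give
\[
\partial_{\bar\zeta}\tr\big[(s+Z^*Z)^{-1}Z^*\big]=s\tr\big[(s+Z^*Z)^{-1}(s+ZZ^*)^{-1}\big].
\]
The trace on the left is $N/\zeta+O(|\zeta|^{-2})$ at infinity. By Stokes' theorem the right side has $m$-integral $N$.

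Let $(e_j)$ and $(f_k)$ be orthonormal eigenbases of $A$ and $B$, with eigenvalues $a_j$ and $b_k$. Let $\tau_{jk}$ be the uniform probability measure on the segment between $1-a_j$ and $1-b_k$, and put
\[
\tau=\int\sum_{j,k}|\ip{e_j}{f_k}|^2\,\tau_{jk}\,dm .
\]
The mean of $(s+t)^{-2}$ over a segment $[t_1,t_2]$ is $(s+t_1)^{-1}(s+t_2)^{-1}$. Hence $\int(s+t)^{-2}d\tau(t)=N/s$ for all $s>0$. By uniqueness of this Stieltjes transform, $\tau=N\,dt$ on $[0,\infty)$. Integrating $2(1-t)_+$ against $\tau$, we see that
\[
\Omega=\sum_{j,k}|\ip{e_j}{f_k}|^2\,\frac{((a_j)_++(b_k)_+)^2}{|a_j|+|b_k|}
\]
has integral $N$. Here and below $0/0=0$. Now
\[
\ip{e_j}{\Delta f_k}=(|a_j|+|b_k|)\ip{e_j}{\Pi f_k}-((a_j)_++(b_k)_+)\ip{e_j}{f_k}.
\]
Expanding the square and using $2A_+-|A|=A$ and $2B_+-|B|=B$, we find
\[
\sum_{j,k}\frac{|\ip{e_j}{\Delta f_k}|^2}{|a_j|+|b_k|}
=\tr(|A|+|B|)\Pi^2-2\tr\Pi(A_++B_+)+\Omega
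=S-\tr(|A|+|B|)(\Pi-\Pi^2).
\]
This gives the first part of \eqref{eq:slack}. The second follows from the Cauchy--Schwarz inequality.

Finally, $A+B=2(I-L)$. Take for $\Pi$ the spectral projection of $L$ for $[0,1)$ and integrate $S\ge0$. This gives \eqref{eq:riesz} for $t=1$, and scaling gives it for all $t$.
\end{proof}

From now on $d=2$. We measure distances between lines by
\[
\varrho(x,y)=\sqrt{\tfrac n2\,(1-\ip xy^2)},\qquad\text{so that}\qquad
\cE=\frac2n\iint\kappa\,\varrho^2\,d\mu\,d\mu .
\]
A $\varrho$-ball $\cB(x,r)$ with $r^2\le n/2$ has $\mu$-measure between $r^2$ and $2r^2$.

Given $\eps>0$, cut the projective plane into finitely many small geodesic triangles, independent of $n$. Map them to disjoint subsets of $\C$ by Lambert's equal-area projections, and multiply by $\sqrt{n/2}$. We get an even map $z:\bS^2\to\C$ which is injective on lines, carries $\mu$ to the restriction of $m$ to its image, and is $(1+\eps)$-bi-Lipschitz for $\varrho$ on each triangle. We call it an \emph{$\eps$-chart}.

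For $\F=\C$ and a bounded function $h$, put $T_h=\int h(x)\psi_x\psi_x^*\,d\mu$ and $\ell_h(x)=\ip{\psi_x}{L(h(x))\psi_x}$, where $L$ is formed from $T_h$. Expanding the squares gives
\begin{equation}\label{eq:ell}
\int\ell_h\,d\mu=\int|h|^2d\mu-\tr T_h^*T_h=\frac12\iint\kappa(x,y)\,|h(x)-h(y)|^2\,d\mu\,d\mu .
\end{equation}

\begin{lem}\label{lem:short}
There is an absolute constant $C$ such that every sequence of uniform DPPs on $\bS^2$ with bounded excess satisfies, for all $R\ge1$,
\[
\liminf_{n\to\infty}\frac1n\iint\kappa\,\min(\varrho^2,8R^2)\,d\mu\,d\mu\ge1-CR^{-1/2}.
\]
\end{lem}

\begin{proof}
First let $\F\subset\C$, and fix an $\eps$-chart $z$. We fold the plane onto a square. Choose $\theta\in[0,2\pi]$, $s\in[R,2R]$ and $\omega\in[0,2]^2\subset\C$ uniformly and independently. Put
\begin{equation}\label{eq:fold}
g(x)=\dist(\xi_1,2s\Z)+i\dist(\xi_2,2s\Z),\qquad \xi_1+i\xi_2=e^{i\theta}z(x)+s\omega .
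\end{equation}
The fold is piecewise isometric, so $\int\varphi\,d\mu=\int\frac12\sum_{g(x)=\zeta}\varphi(x)\,dm(\zeta)$ for integrable $\varphi$. Let $T=T_g$ and $\Pi(\zeta)=\frac12\sum_{g(x)=\zeta}\psi_x\psi_x^*$. Write $\Pi=\min(\Pi,I)+(\Pi-I)_+$, and use $L\ge0$ and \eqref{eq:riesz}. We get
\begin{equation}\label{eq:main}
n-\int\ell_g\,d\mu=\int\tr\Pi(I-L)\,dm\le\frac n2+\int\tr(\Pi-I)_+\,dm .
\end{equation}

The nonzero eigenvalues of $\Pi(\zeta)$ are those of the matrix $\frac12K(x,y)$ indexed by $g^{-1}(\zeta)$. Its diagonal blocks on antipodal pairs are at most $I$. The trace norm of the rest is at most the sum of the Euclidean norms of its rows. Therefore
\[
\int\tr(\Pi-I)_+\,dm\le\int q^{1/2}\,d\mu,\qquad q(x)=\sum_{y\ne\pm x,\ g(y)=g(x)}\kappa(x,y).
\]

Fix $x$. If $g(y)=g(x)$, then $z(y)-z(x)=se^{-i\theta}p$, where $p=p_1+ip_2$ and $p_l\in2\Z\cup(2\Z-2\xi_l/s)$. This random set of points $p$ is independent of $(\theta,s)$. On average it has at most $4t+4t^2$ points with $0<|p|\le t$. For a fixed $p\ne0$, the density of $se^{-i\theta}p$ at distance $r$ from $0$ is at most $1/(\pi r^2)$, and it vanishes unless $|p|\le r/R$. Since $\kappa\le1$ and $\int\kappa\,d\mu(y)=1$,
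\[
\mathbb E\,q(x)\le C\int\kappa(x,y)\Big(\frac1{R|z(y)-z(x)|}+\frac1{R^2}\Big)d\mu(y)\le\frac CR .
\]
By \eqref{eq:ell} and \eqref{eq:main}, some fold satisfies
\[
\iint\kappa\,|g(x)-g(y)|^2\,d\mu\,d\mu\ge n(1-CR^{-1/2}).
\]
We always have $|g(x)-g(y)|^2\le8R^2$, and within a triangle $|g(x)-g(y)|\le(1+\eps)\varrho(x,y)$. Pairs in different triangles have $\kappa$-mass $o(n)$, because $\iint\kappa\varrho^2=O(n)$. Let $n\to\infty$ and then $\eps\to0$.

For $\F=\bH$, regard $\psi_x$ as a complex $2n\times2$ matrix with orthonormal columns. Then $\psi_x\psi_x^*$ is a projection of rank two, and $\tr(\psi_x\psi_x^*\psi_y\psi_y^*)=2\kappa(x,y)$. The same proof applies with $N=2n$, with $\ell_h(x)=\frac12\tr\psi_x^*L(h(x))\psi_x$, and with the traces in \eqref{eq:ell} and \eqref{eq:main} divided by $2$.
\end{proof}

Letting $R\to\infty$ in Lemma~\ref{lem:short} gives $\liminf E_n^{\bH}\ge2$. Together with \eqref{eq:quat}, this proves Theorem~\ref{thm:2}~(i).\qed

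\subsection{Proof of Theorem~\ref{thm:2}~(ii)}

\noindent\textbf{Proof of the upper bound.}
By Theorem~\ref{thm:1} it suffices to show that $\limsup J_n\le10\pi/(9\sqrt3)$. We divide the upper hemisphere into $n$ cells of area $2\pi/n$ and join each cell to its antipode.

Fix an integer $k\ge3$ and $\delta>0$, and use longitude and height as equal-area coordinates. Let $b$ be the distance between opposite sides of a regular hexagon of area $2\pi/n$. Starting from the equator, cut successive zones until height $1-\delta$ is passed. A zone starting at height $t$ has area $2\pi kq/n$, where $q=\lceil2\pi\sqrt{1-t^2}/b\rceil$. Tile it by an affine honeycomb with $k$ rows of $q$ cells. Replace the two outer zigzags by their mean lines, which preserves areas. Cut the remaining polar cap into rings of $1,3,5,\dots$ equal sectors, the last ring absorbing the remainder.

All cells have diameter $O(n^{-1/2})$, and those in the inner rows of the zones are asymptotically regular hexagons. Two independent uniform points in a regular hexagon of unit area have mean squared distance $5/(9\sqrt3)$. So \eqref{eq:excess} gives $\limsup J_n\le10\pi/(9\sqrt3)+O(1/k+\delta)$, as required.

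\bigskip
\noindent\textbf{Proof of the lower bound.}
By (i), it suffices to derive a contradiction from a sequence of complex uniform DPPs with $n\to\infty$ and $\cE\to2$.

Identify $\xi\in\C^n$ with the function $y\mapsto\ip{\psi_y}\xi$. This embeds $\C^n$ isometrically in $L^2(\mu)$. Let $P$ be the projection onto its image. Then
\[
T_h\xi=P(h\xi),\qquad |\xi(y)|\le\|\xi\|,\qquad |\psi_x(y)|^2=\kappa(x,y).
\]

\medskip
\noindent\emph{Step 1: good points.}
By Lemma~\ref{lem:short}, $\varrho^2$ is uniformly integrable for the probability measures $n^{-1}\kappa\,d\mu\,d\mu$. Hence there is an unbounded nondecreasing function $\Phi\ge1$, with $\Phi(2r)\le2\Phi(r)$, such that $W(r)=r^2\Phi(r)$ satisfies
\begin{equation}\label{eq:W}
\iint\kappa\,W(\varrho)\,d\mu\,d\mu\le Cn .
\end{equation}

Take an $\eps$-chart $z$ and a fold $g$ as in \eqref{eq:fold}, with $s=R$. Let $G$ be the set of $x$ at $\varrho$-distance at least $\delta\sqrt n$ from the edges of the triangles, with $z(x)$ at distance at least $\sqrt R$ from the folding lines. We let $\eps\to0$, $R\to\infty$ and $\delta\to0$ with $n$, taking $\delta$ small in terms of the chart. If this is done slowly enough, then
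\[
\mu(G)=n-o(n),\qquad \int\ell_g\,d\mu\le\frac n2+o(n),
\]
the latter by \eqref{eq:ell} and the end of the complex case of Lemma~\ref{lem:short}. We can also ensure that
\begin{equation}\label{eq:z}
|z(y)-z(x)|^2\le2\varrho(x,y)^2+o(1)\,W(\varrho(x,y))\qquad(x\in G,\ y\in\bS^2).
\end{equation}
Indeed, if $y$ lies in another triangle, then $\varrho\ge\delta\sqrt n$ and $|z(y)-z(x)|\le C_\eps\sqrt n$, while $\Phi(\delta\sqrt n)\to\infty$ for fixed $\delta$.

We now undo the fold. We have
\[
\ell_h(x)=\|P(\operatorname{Re}(h-h(x))\,\psi_x)\|^2+\|P(\operatorname{Im}(h-h(x))\,\psi_x)\|^2,
\]
which is unchanged when $h$ is composed with an isometry of $\C$. For $x\in G$, the maps $g$ and $z$ differ by one such isometry on $\{|z-z(x)|\le\sqrt R\}$. Also $|g-g(x)|\le|z-z(x)|$ everywhere. By \eqref{eq:W} and \eqref{eq:z}, $\int_G(\sqrt{\ell_z}-\sqrt{\ell_g})^2d\mu=o(n)$. Hence $\int_G\ell_z\,d\mu\le n/2+o(n)$.

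From now on $T=T_z$. For $x\in G$ we apply Lemma~\ref{lem:trace} with
\[
\zeta=z(x),\qquad \Pi=\tfrac12(\psi_x\psi_x^*+\psi_{-x}\psi_{-x}^*).
\]
Write $Z_x$ and $S(x)$ for the resulting $Z$ and $S$, and put $\ell(x)=\tr\Pi L=\frac12(\ell_z(x)+\ell_z(-x))$. Then
\[
\int_GS\,d\mu\le n-2\mu(G)+2\int_G\ell\,d\mu=o(n).
\]
So we may remove a set of measure $o(n)$ from $G$ and assume that $S\to0$ uniformly on $G$. Also $(t-\ell)_+\le\tr(t-L)_+$, so \eqref{eq:riesz} gives
\[
\int_G(\ell-t)_+\,d\mu=\int_G\big((t-\ell)_++\ell-t\big)\,d\mu\le\tfrac n2(1-t)^2+o(n).
\]
For $M>2$ take $t=1-2/M$. The points of $G$ with $\ell>1-1/M$ then have measure at most $2n/M+o(n)$.

With $\varrho=\varrho(x,y)$, define
\[
\eta(x)=\int\kappa\,W(\varrho)\,d\mu(y),\qquad
\eta'(p)=\iint_{\{\varrho(p,y)\le2\varrho\}}\frac{\kappa\,\varrho\,\Phi(\varrho)}{1+\varrho(p,y)}\,d\mu(x)\,d\mu(y).
\]
Both have $\mu$-integral at most $Cn$, by \eqref{eq:W}. Let $G(M)$ be the set of $x\in G$ such that
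\[
\ell(x)\le1-\frac1M,\qquad \eta(x)+\eta(-x)+\eta'(x)+\sup_{r>0}\frac1{r^2}\int_{\cB(x,r)}\eta\,d\mu\le M .
\]
The maximal inequality gives
\begin{equation}\label{eq:good}
\mu(\bS^2\setminus G(M))\le(C/M+o(1))\,n .
\end{equation}

\medskip
\noindent\emph{Step 2: three types of good points.}
Fix $M$ and any sequence $x=x_n\in G(M)$. Write $Z=Z_x$ and $v=\psi_x$. Call a bounded sequence $\xi=\xi_n\in L^2(\mu)$ \emph{local} if
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\int_{\bS^2\setminus\cB(x,r)}|\xi|^2\,d\mu=0 .
\]
Call it \emph{regular} if $\xi\in\C^n$ and $\int W(\varrho(x,\cdot))|\xi|^2\,d\mu$ is bounded. The vectors $\psi_{\pm x}$ are regular, and so is $\psi_y$ if $y\in G(M)$ stays at bounded distance from $x$.

If $\chi$ is a bounded sequence supported in $\cB(x,r)$, then $|P\chi|^2\le\|\chi\|^2\int_{\cB(x,r)}\kappa(\cdot,y)\,d\mu(y)$, so $P\chi$ is regular. Thus $P$ preserves locality, and a local sequence in $\C^n$ can be approximated in $\limsup_n\|\cdot\|$ by regular ones. If $\xi$ is regular, \eqref{eq:z} shows that $Z\xi$ and $Z^*\xi$ are local, and that they tend to $0$ whenever $\xi$ does.

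Apart from zeros, the eigenvalues of $\Pi$ are $\frac12(1\pm|K(x,-x)|)$. So $\Pi-\Pi^2\ge\frac14(1-\kappa(x,-x))\Pi$. Moreover $\tr(|A|+|B|)\Pi\ge2(1-\ell(x))\ge2/M$. The first inequality in \eqref{eq:slack} now gives $\kappa(x,-x)\to1$, that is, $\Pi-vv^*\to0$.

Apply the second inequality in \eqref{eq:slack} to a regular $\xi$, noting that $|A|+|B|\le2I+2L$. It gives $\ip\xi{\Delta\xi}\to0$. In this expression we may replace $\Pi$ by $vv^*$, because $(\Pi-vv^*)\xi$ is regular and tends to $0$. The choices $\xi=v$ and $\xi\perp v$ yield
\[
\ip v{(A_-+B_-)v}\to0,\qquad \ip\xi{(A_++B_+)\xi}\to0\quad(\xi\perp v).
\]
Since $0\le A_+,B_+\le I$, the second relation extends to local $\xi\perp v$ in $\C^n$, and it implies $A_+\xi\to0$ and $B_+\xi\to0$.

Pass to a subsequence on which $\ip v{A_+v}\to\alpha$, $\ip v{B_+v}\to\beta$ and $\ip v{Zv}\to c$. Then
\[
\|Z^*v\|^2\to1-\alpha,\qquad\|Zv\|^2\to1-\beta,\qquad\alpha+\beta\ge2/M .
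\]
For all local $\xi,\xi'$ in $\C^n$ we also have
\begin{equation}\label{eq:rank1}
\ip\xi{A_+\xi'}=\alpha\ip\xi v\ip v{\xi'}+o(1),\qquad
\ip\xi{B_+\xi'}=\beta\ip\xi v\ip v{\xi'}+o(1).
\end{equation}
The singular value decomposition gives $A_+Z=ZB_+$, so $\ip\xi{A_+Zv}=\ip{Z^*\xi}{B_+v}$. By \eqref{eq:rank1}, the local sequence $\beta Zv-\alpha cv$ is asymptotically orthogonal to every regular $\xi$. It therefore tends to $0$. By symmetry,
\[
\beta Zv-\alpha cv\to0,\qquad \alpha Z^*v-\beta\bar cv\to0 .
\]
According as $\beta=0$, $\alpha=0$ or $\alpha\beta>0$, we obtain three cases:
\[
\begin{array}{lll}
\text{type }+1:&(\alpha,\beta)=(1,0),& Z^*v\to0;\\
\text{type }-1:&(\alpha,\beta)=(0,1),& Zv\to0;\\
\text{type }0:&\alpha=\beta=1-|c|^2,& Zv-cv\to0\ \text{ and }\ Z^*v-\bar cv\to0 .
\end{array}
\]
For finite $n$, define the type of $x$ as an integer nearest to $\|Z_x\psi_x\|^2-\|Z_x^*\psi_x\|^2$. The sequence $x_n$ was arbitrary. So the relations of each type hold uniformly on the points of that type in $G(M)$, with $c=\ip{\psi_x}{Z_x\psi_x}$.

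We claim that, for large $n$,
\begin{equation}\label{eq:same}
x,y\in G(M),\quad\varrho(x,y)\le\tfrac14,\quad x\text{ of nonzero type}\quad\Longrightarrow\quad y\text{ has the type of }x .
\end{equation}
We argue along subsequences, with $x$ of type $+1$; the other case is symmetric. By \eqref{eq:rank1}, local unit vectors in $\C^n$ satisfy
\[
\|Z^*\xi\|^2\ge1-\alpha-o(1),\qquad\|Z\xi\|^2\ge1-\beta-o(1).
\]
Since $\|Z_y^*\psi_x\|\le\frac14+o(1)$, the first inequality at $y$ gives $\alpha_y\ge\frac{15}{16}$. So $y$ is not of type $-1$. If it were of type $0$, then $|c_y|\le\frac14$, and hence $\|Z_x\psi_y\|\le\frac12+o(1)$. This contradicts the second inequality at $x$, where $\beta=0$.

\medskip
\noindent\emph{Step 3: points of nonzero type are rare.}
Suppose that, for some $M$ and $\gamma>0$ and along a subsequence, the points of nonzero type in $G(M)$ have measure at least $\gamma n$. Take $M_k\ge M$ growing fast enough. By \eqref{eq:good} and the maximal inequality, we can discard at most half of these points so that the others satisfy, for each fixed $k$ and large $n$,
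\begin{equation}\label{eq:dense}
\mu(\cB(p,r)\setminus G(M_k))\le2^{-k}r^2\qquad(r>0).
\end{equation}
Choose two such points $p_1,p_2$ with $\varrho(p_1,p_2)/\sqrt n$ bounded away from $0$. For fixed $r$ and large $k$, the set $G(M_k)$ is $\frac1{20}$-dense in $\cB(p_l,r+1)$. By \eqref{eq:same}, all points of $G(M_k)\cap\cB(p_l,r)$ then have the type of $p_l$, for large $n$.

Here we use that the projective plane is not orientable. On it, the function $(x_1+ix_2)^2-x_3^2$ has exactly two zeros, both nondegenerate. Diffeomorphisms act transitively on pairs of distinct points equipped with tangent bases, because the bundle of bases stays connected when a point is removed. We can therefore prescribe the two zeros and arbitrary invertible differentials at them.

After multiplying by $\sqrt{n/2}$, we obtain a smooth even function $h$ that vanishes only at $\pm p_1,\pm p_2$. We choose its differential at $p_l$ to be $dz$ if $p_l$ has type $+1$, and $d\bar z$ if it has type $-1$. Along a subsequence the unscaled points and differentials converge, so the diffeomorphisms can be taken convergent in $C^2$. With $w(x)=1+\min_l\varrho(x,p_l)$, it follows that
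\begin{equation}\label{eq:h}
C^{-1}(w-1)\le|h|\le Cw,\qquad|h(x)-h(y)|\le C\varrho(x,y).
\end{equation}
On $\cB(p_l,r)$, the function $h$ differs by $o(1)$ from $z-z(p_l)$ or its conjugate. Step~2 and the regularity of $\psi_y$ therefore give, for fixed $r$ and large $k$,
\begin{equation}\label{eq:hol}
\big\|(T_h^*-\overline{h(y)})\psi_y\big\|\to0\qquad\text{uniformly for }y\in G(M_k)\cap\{w\le r\}.
\end{equation}
In particular $T_h^*\psi_{p_1}\to0$. A square matrix and its adjoint have the same singular values. So there are unit vectors $\phi\in\C^n$ with $T_h\phi\to0$.

These vectors have asymptotically no mass near the zeros of $h$. Indeed, \eqref{eq:hol} gives
\[
(T_h\phi)(y)=\ip{T_h^*\psi_y}\phi=h(y)\phi(y)+o(1)\qquad\text{on }G(M_k)\cap\{w\le r\}.
\]
Use $|\phi|\le1$, \eqref{eq:dense} and \eqref{eq:h}, and let $k\to\infty$. We conclude that
\begin{equation}\label{eq:escape}
\int_{\{w\le r\}}|\phi|^2\,d\mu\to0\qquad\text{for every }r .
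\end{equation}

We contradict this by bounding $\int w|\phi|^2\,d\mu$. The key estimate is that the kernel
\[
k_r(x,y)=\frac{|K(x,y)|\,|h(x)-h(y)|}{\sqrt{w(x)w(y)}}\,\mathbf 1_{\{\varrho(x,y)>r\}}
\]
has norm at most $C\Phi(r)^{-1/2}$ on $L^2(\mu)$. To prove it, we split $k_r$ into two parts.

Where $\varrho(x,y)\le\frac12\max(w(x),w(y))$, the values $w(x)$ and $w(y)$ differ by a factor of at most $2$. This part is block tridiagonal with respect to the shells $\{2^j\le w<2^{j+1}\}$. By the definition of $G(M)$, each block in row $j$ has squared Hilbert--Schmidt norm at most
\[
\frac{C}{4^j\,\Phi(r)}\int_{\{w<2^{j+1}\}}\eta\,d\mu\le\frac{CM}{\Phi(r)} .
\]
In the other part, suppose by symmetry that $w(y)\le w(x)<2\varrho(x,y)$. Then \eqref{eq:h} gives
\[
k_r^2\le C\kappa\,\frac{w(x)}{w(y)}\le\frac{2C\kappa\,\varrho}{w(y)} .
\]
So this part has squared Hilbert--Schmidt norm at most $C(\eta'(p_1)+\eta'(p_2))/\Phi(r)$. The estimate follows.

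Now write
\[
h(x)\phi(x)=(T_h\phi)(x)+\int K(x,y)\,(h(x)-h(y))\,\phi(y)\,d\mu(y).
\]
Take absolute values, multiply by $|\phi(x)|$ and integrate. By Schur's test, the region $\varrho\le r$ contributes at most $Cr^3$. Hence
\[
C^{-1}\int(w-1)|\phi|^2\,d\mu\le\|T_h\phi\|+Cr^3+C\Phi(r)^{-1/2}\int w|\phi|^2\,d\mu .
\]
For a large fixed $r$, the last term can be absorbed on the left. So $\int w|\phi|^2\,d\mu$ is bounded, contrary to \eqref{eq:escape}.

\medskip
\noindent\emph{Step 4: points of type $0$ cannot fill the sphere.}
Put $t(x)=\ip{\psi_x}{T\psi_x}$. By Steps 2 and 3 and \eqref{eq:good}, we have, uniformly outside a set of measure $o(n)$,
\[
\|(T-t(x))\psi_x\|+\|(T^*-\overline{t(x)})\psi_x\|\to0,\qquad|z(x)-t(x)|\le1+o(1).
\]
For two such points, computing $\ip{\psi_x}{T\psi_y}$ in both ways gives $(t(x)-t(y))K(x,y)\to0$. The probability measure $n^{-1}\kappa\,d\mu\,d\mu$ has marginals $\sigma$. It gives the set $\{\kappa\le\eps\}$ mass at most $2\eps r^2+C/r^2$, for every $r$. Hence $t(x)-t(y)\to0$ in probability under this measure.

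Since $\kappa\le1$, there are therefore numbers $\eps_n\to0$ and sets $H$ with $\mu(H)=n-o(n)$ such that each $x\in H$ satisfies $|z(x)-t(x)|\le1+\eps_n$ and
\[
\mu\{y:\ |t(y)-t(x)|\le\eps_n,\ |z(y)-t(x)|\le1+\eps_n\}\ge1-\eps_n .
\]
If $x,x'\in H$ and $|t(x)-t(x')|>2\eps_n$, the two corresponding sets are disjoint. The discs of radius $1+\eps_n$ about $t(x)$ and $t(x')$ then have a union of $m$-measure at least $2-2\eps_n$. This forces $|t(x)-t(x')|\ge2-o(1)$. Thus $z(H)$ is covered by discs of radius $1+3\eps_n$ whose centres are $(2-o(1))$-separated.

By averaging, some $x\in G$ satisfies $\mu(\cB(x,4)\setminus H)\to0$. So $z(H)$ fills a disc of radius $3$ up to measure $o(1)$. Translate this disc to the origin and pass to the limit. We find finitely many closed unit discs with disjoint interiors that cover a disc of radius $3$. This is impossible, because the boundary of a unit disc containing the origin meets the other discs in only finitely many points.

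This contradiction proves $\liminf E_n^{\C}>2$ and completes the proof of Theorem~\ref{thm:2}.\qed

\end{document}
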